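# The Combination of Variational Inequalities without a Common Solution: Regularity and Rigidity in the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** If the variational inequalities of several inverse strongly monotone mappings have a common solution, all their convex combinations with positive weights have the same solution set. We ask which weights share a solution set when there is no common solution. We take the constraint set bounded and allow an additional monotone equilibrium bifunction. First we prove that the values of the mappings at the solutions are almost everywhere differentiable in the weights, and belong to the optimal class $W^{1,2}$ on segments of positive weights. We then prove a rigidity theorem: if the solution set is locally constant near almost every weight, its regions of constancy are the facets of one convex function, as in parametric linear optimization. This can fail when the exceptional weights have arbitrarily small positive measure. In infinite dimensions it also fails when the exponent $2$ in inverse strong monotonicity is replaced by any $p>2$.

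**MSC:** 47J20; 47H05; 49K40; 90C31

**Keywords:** combination of variational inequalities; equilibrium problem; inverse strongly monotone mapping; power diagram; sensitivity

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. For $\eta>0$, a mapping $A:C\to H$ is *$\eta$-inverse strongly monotone* if it satisfies

$$\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^p,\qquad\forall x,y\in C,\tag{1.1}$$

with $p=2$. We write $VI(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

The iterative method of Saechou and Kangtunyakarn [1] rests on the following result of Kangtunyakarn [2].

**Theorem 1.1.** *If $A,B:C\to H$ are inverse strongly monotone and $VI(C,A)\cap VI(C,B)\neq\emptyset$, then*

$$VI(C,tA+(1-t)B)=VI(C,A)\cap VI(C,B),\qquad\forall t\in(0,1).$$

To ask what remains of this without a common solution, let $N\ge2$ and

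$$\Delta=\Big\{a\in(0,1)^N:\sum_{i=1}^Na_i=1\Big\},\qquad D_a=\sum_{i=1}^Na_iA_i.$$

Interiors, derivatives and measure in $\Delta$ refer to its affine hull. We also admit an equilibrium bifunction $F:C\times C\to\mathbb R$ under the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put

$$S(a)=\{x\in C:F(x,y)+\langle D_ax,y-x\rangle\ge0,\ \forall y\in C\}.\tag{1.2}$$

For $F=0$ this is $VI(C,D_a)$. We call a weight *stable* if $S$ is constant near it. A *chamber* is a maximal set of stable weights with the same solution set. Thus Theorem 1.1 describes a situation with only one chamber. **Which patterns of chambers can occur in general?**

Let $G$ be a convex function on an open convex set. A *facet* of $G$ is a nonempty set $\operatorname{int}\{G=\ell\}$ with $\ell$ affine. In that case $\ell\le G$, so a facet is determined by its slope. If $C$ is bounded, $F=0$ and $A_i=\nabla f_i$ with $f_i$ convex, the chambers are the facets of $G(a)=-\min_C\sum a_if_i$. Finite tilings by facets are the regular subdivisions, or power diagrams; see Aurenhammer [3]. Their connection with weighted optimization appears in Lambert and Shoham [4]. A general problem (1.2) has no value function, and this argument is unavailable.

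Two kinds of earlier results are closest to ours. For strongly monotone Lipschitz mappings, the solution is Lipschitz in the weights; see Dafermos [5] and Lee, Kim, Lee and Yen [6]. For inverse strongly monotone mappings on a bounded set, the same argument gives only local $\frac12$-Hölder continuity of the values $A_ix$. On the geometric side, Saks and Yu [7] showed that a monotone map with finitely many values on a convex subset of $\mathbb R^d$ is a selection of a subdifferential.

In this paper, we attach to (1.2) a monotone map on the simplex of weights. It improves the Hölder estimate to an optimal Sobolev estimate and gives differentiability almost everywhere (Theorem 3.1). For bounded $C$, we use it to determine all families of chambers whose union has full measure: they are exactly the full-measure families of facets of Lipschitz convex functions (Theorem 3.2 and Corollary 3.3). No potential is assumed, and there may be infinitely many chambers. Theorem 3.5 and Example 5.1 show that both "full measure" and the exponent $2$ are sharp. For merely monotone mappings, every continuous partition into convex sets occurs (Theorem 3.6).

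## 2. Preliminaries

In the first two lemmas, $F$ satisfies (A1)–(A4).

**Lemma 2.1.** (Minty's lemma; see [8]) *Let $v\in H$ and $x\in C$. Then $F(x,y)+\langle v,y-x\rangle\ge0$ for all $y\in C$ if and only if $F(y,x)+\langle v,x-y\rangle\le0$ for all $y\in C$.*

**Lemma 2.2.** *Let $A_1,\dots,A_N$ be $\eta$-inverse strongly monotone. Then $S(a)$ is closed, and it is nonempty if $C$ is bounded. Every level set of $A_i$ is closed and convex.*

*Proof.* By convexity of $\|\cdot\|^2$, the mapping $D_a$ is $\eta$-inverse strongly monotone. The resolvent $T_\eta:H\to C$ of $F$ is nonexpansive [9], and $S(a)$ is the fixed point set of the nonexpansive mapping $T_\eta(I-\eta D_a)$. Together with Browder's fixed point theorem, this gives the first assertion.

Let $A_ix=A_iy=v$ and $z=(1-\tau)x+\tau y$ with $0<\tau<1$. Add (1.1) for the pairs $(z,x)$ and $(z,y)$, with weights $1-\tau$ and $\tau$. The result is $0\ge\eta\|A_iz-v\|^2$. Closedness follows since $A_i$ is Lipschitz. ∎

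**Lemma 2.3.** *Let $\Omega\subset\mathbb R^d$ be open and convex, and let $Q:\Omega\to\mathbb R^d$ be monotone. Then:*

(1) [10] *$Q$ is differentiable almost everywhere;*

(2) [11] *the distributional derivative $DQ$ is a locally finite matrix measure, and $e\cdot(DQ)e\ge0$ for all $e\in\mathbb R^d$;*

(3) [11, 12] *the density of the singular part $D^sQ$ with respect to $|D^sQ|$ has rank one $|D^sQ|$-almost everywhere.*

The next consequence takes the place of the theorem of Saks and Yu.

**Lemma 2.4.** *If, in addition, $Q$ is bounded and is locally constant near almost every point, then $Q=\nabla G$ almost everywhere for a Lipschitz convex function $G$ on $\Omega$.*

*Proof.* The measure $DQ$ vanishes on an open set of full measure, so it is singular. By Lemma 2.3, its density is $u\otimes v$, where $(u\cdot e)(v\cdot e)\ge0$ for all $e$, at $|DQ|$-almost every point. This forces $u$ and $v$ to be parallel. Hence $DQ$ is symmetric, and the Poincaré lemma gives $Q=\nabla G$. The function $G$ has a bounded gradient and a positive semidefinite distributional Hessian. ∎

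**Lemma 2.5.** (Stepanov's theorem) *Let $g$ be a continuous map from an open subset of $\mathbb R^d$ into a Hilbert space. If $\|g(b)-g(a)\|=O(|b-a|)$ as $b\to a$ for almost every $a$, then $g$ is Fréchet differentiable almost everywhere.*

*Proof.* We recall the classical argument. Let $Z_k$ consist of those $a$ for which $\|g(b)-g(a)\|\le k|b-a|$ whenever $|b-a|<1/k$. Let $Z$ be the part of $Z_k$ in a ball of diameter less than $1/k$. By the theorems of Kirszbraun and Rademacher for Hilbert targets [13], $g|_Z$ has a $k$-Lipschitz extension $\tilde g$ that is differentiable almost everywhere. Near a density point $a\in Z$ we have

$$\|g(b)-\tilde g(b)\|\le2k\operatorname{dist}(b,Z)=o(|b-a|).$$

So $g$ is differentiable at almost every point of $Z$. Countably many such sets cover almost all of the domain. ∎

## 3. Main Results

Let $U\subset\Delta$ be nonempty, open and convex. We use the following condition, which holds whenever $C$ is bounded:

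(B) there are $R>0$ and points $x(a)\in S(a)$ with $\|x(a)\|\le R$ for all $a\in U$.

**Theorem 3.1.** *Let $A_1,\dots,A_N:C\to H$ be $\eta$-inverse strongly monotone, let $F$ satisfy (A1)–(A4), and assume (B). Then:*

(i) *for $a\in U$, the vector $\xi_i(a)=A_ix$ is the same for all $x\in S(a)$;*

(ii) *with $Q_i(a)=\frac{R^2}{2\eta}\log a_i-\langle\xi_i(a),x(a)\rangle$, we have*

$$\frac\eta4\sum_{i=1}^N(a_i+b_i)\|\xi_i(a)-\xi_i(b)\|^2\le(a-b)\cdot(Q(a)-Q(b)),\qquad\forall a,b\in U;\tag{3.1}$$

(iii) *on every closed segment in $U$, the map $\xi=(\xi_1,\dots,\xi_N)$ is absolutely continuous with square integrable derivative;*

(iv) *$\xi$ is continuous on $U$ and Fréchet differentiable almost everywhere.*

*Proof.* The proof has three steps.

**Step 1. Proof of (i).** Let $x\in S(a)$ and $y\in S(b)$. Test each problem with the solution of the other, add, and use (A2). This gives

$$\langle D_ax-D_by,x-y\rangle\le0.\tag{3.2}$$

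For $a=b$, we obtain $\eta\sum a_i\|A_ix-A_iy\|^2\le0$. This is the standard proof of (i).

**Step 2. Proof of (ii).** Take $x=x(a)$ and $y=x(b)$. Write

$$d_i=A_ix-A_iy,\qquad m_i=\tfrac12(a_i+b_i),\qquad \delta_i=\langle A_ix,x\rangle-\langle A_iy,y\rangle.$$

We have the two identities

$$a_iA_ix-b_iA_iy=m_id_i+(a_i-b_i)\frac{A_ix+A_iy}2,$$

$$\delta_i=\Big\langle\frac{A_ix+A_iy}2,x-y\Big\rangle+\Big\langle d_i,\frac{x+y}2\Big\rangle.$$

Substitute them into (3.2). By (1.1) and Young's inequality,

$$\begin{aligned}
\eta\sum_im_i\|d_i\|^2&\le-\sum_i(a_i-b_i)\delta_i+R\sum_i|a_i-b_i|\,\|d_i\|\\
&\le-\sum_i(a_i-b_i)\delta_i+\frac\eta2\sum_im_i\|d_i\|^2+\frac{R^2}{2\eta}\sum_i\frac{(a_i-b_i)^2}{m_i}.
\end{aligned}$$

The logarithmic mean does not exceed the arithmetic mean, so

$$\frac{(a_i-b_i)^2}{m_i}\le(a_i-b_i)(\log a_i-\log b_i).$$

This proves (3.1).

**Step 3. Proof of (iii) and (iv).** Let $a^t=a+t(b-a)$ for $0\le t\le1$. Put $q(t)=(b-a)\cdot Q(a^t)$ and $\mu=\min_i\min\{a_i,b_i\}$. By (3.1),

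$$\|\xi(a^t)-\xi(a^s)\|^2\le\frac2{\eta\mu}(t-s)(q(t)-q(s)).\tag{3.3}$$

In particular, $q$ is nondecreasing. For disjoint intervals $(s_k,t_k)$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_k\|\xi(a^{t_k})-\xi(a^{s_k})\|\Big)^2\le\frac{2(q(1)-q(0))}{\eta\mu}\sum_k(t_k-s_k).$$

Thus $t\mapsto\xi(a^t)$ is absolutely continuous. Being Hilbert-valued, it is the integral of its derivative. By (3.3), the squared norm of the derivative is at most $2q'/(\eta\mu)$ almost everywhere, and $q'$ is integrable. This proves (iii).

The $A_i$ are Lipschitz, so (B) makes $Q$ locally bounded. Hence $\xi$ is continuous by (3.1). Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\{h:\sum h_i=0\}$. By (3.1), $\Pi Q$ is monotone on $U$. At each point $a$ where $\Pi Q$ is differentiable, the right side of (3.1) is $O(|a-b|^2)$. Lemmas 2.3(1) and 2.5 now give (iv). ∎

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that almost every weight in $U$ is stable. Then $\xi$ is constant on $U$, and there is a Lipschitz convex function on $U$ whose facets are exactly the chambers in $U$.*

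*Proof.* The proof has four steps.

**Step 1. The map $\xi$ is constant.** Fix $a\in U$. Integration in polar coordinates shows that, for almost every $b\in U$, almost every point of $[a,b]$ is stable. The derivative of $\xi$ along the segment vanishes at these points. Theorem 3.1(iii) gives $\xi(b)=\xi(a)$, and continuity extends this to all $b\in U$.

Denote the constant values by $\xi_i$, and put

$$C_0=\{x\in C:A_ix=\xi_i\text{ for all }i\},\qquad v_a=\sum_ia_i\xi_i,\qquad Px=\Pi\big(\langle\xi_i,x\rangle\big)_{i=1}^N.\tag{3.4}$$

The set $C_0$ is closed and convex by Lemma 2.2, and it contains $S(a)$ for every $a\in U$.

**Step 2. Construction of the convex function.** Inequality (3.2) becomes

$$(a-b)\cdot(Px-Py)\le0,\qquad\forall x\in S(a),\ y\in S(b).\tag{3.5}$$

If $a$ is stable and $x,y\in S(a)$, then (3.5) holds for all $b$ near $a$, so $Px=Py$. Consequently the bounded monotone map $a\mapsto-Px(a)$ is constant on each chamber. By Lemma 2.4, it equals $\nabla G$ almost everywhere for a Lipschitz convex function $G$. Each chamber therefore lies in a single facet of $G$, whose slope is $-Px(a)$.

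**Step 3. If $a$ is stable, $b\in U$, $y\in S(b)$ and $Py=Px(a)$, then $y\in S(a)$.** Choose $\tau\in(0,1)$ so small that $a'=(1-\tau)a+\tau b$ satisfies $S(a')=S(a)$. Let $x\in S(a)$ and $x'=(1-\tau)x+\tau y$. Then $x'\in C_0$, so $D_{a'}x'=v_{a'}$. Moreover,

$$\langle v_b-v_a,y-x\rangle=(b-a)\cdot(Py-Px)=0.$$

Using this identity, (A4) and Lemma 2.1, we obtain for every $z\in C$

$$\begin{aligned}
F(z,x')+\langle v_{a'},x'-z\rangle\le{}&(1-\tau)\big[F(z,x)+\langle v_a,x-z\rangle\big]\\
&+\tau\big[F(z,y)+\langle v_b,y-z\rangle\big]\le0.
\end{aligned}$$

By Lemma 2.1, $x'\in S(a')=S(a)$. So the contraction $x\mapsto(1-\tau)x+\tau y$ preserves the nonempty closed set $S(a)$. Its fixed point $y$ belongs to $S(a)$.

**Step 4. Every facet is a chamber.** Let $\Phi$ be a facet. Stable weights are dense in $\Phi$, and by Steps 2 and 3 they all have the same solution set $S_0$. Let $b\in\Phi$ be arbitrary. Passing to the limit in the weight in (1.2) gives $S_0\subset S(b)$.

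Conversely, let $y\in S(b)$ and $x\in S_0$. Then (3.5) holds for all $a\in\Phi$, hence for all $a$ near $b$. Thus $Py=Px$, and Step 3 gives $y\in S_0$.

Hence $S=S_0$ on the open set $\Phi$, so $\Phi$ lies in a chamber. By Step 2 it equals that chamber. ∎

**Corollary 3.3.** *Let $\mathcal W$ be a family of nonempty open subsets of $U$ whose union has full measure. The following are equivalent:*

(i) *$\mathcal W$ is the family of chambers in $U$ of a problem (1.2) with $C$ bounded, $A_i$ inverse strongly monotone and $F$ satisfying (A1)–(A4);*

(ii) *$\mathcal W$ is the family of facets of a Lipschitz convex function on $U$;*

(iii) *$\mathcal W$ is the family of chambers in $U$ of the problem $\min_{x\in C}a\cdot x$ for a compact convex set $C\subset\mathbb R^N$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii). For (iii)⇒(i), take $F=0$ and let $A_i$ be constant, equal to the $i$-th basis vector.

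Assume (ii), with function $G$. Write $G(a)=-a\cdot z_j$ on the $j$-th facet. The vectors $z_j$ are distinct and form a bounded set. Let $C$ be their closed convex hull. Then $-G(a)=\min_{x\in C}a\cdot x$ on the facets, and hence on $U$ by continuity. In particular, every stable weight lies in a facet.

If $a$ lies in the $j$-th facet and $x$ is a minimizer, the affine function $b\mapsto b\cdot(x-z_j)$ is nonnegative near $a$ and vanishes at $a$. It therefore vanishes on $\Delta$, so $x=z_j$. This proves (iii). ∎

To show that the hypotheses are sharp, we need a one-parameter building block. Below, $K$ denotes a positive constant that may change from line to line, and $\|w\|_\Gamma^2=\langle\Gamma w,w\rangle$.

**Lemma 3.4.** *Let $p\ge2$. There exist:*

- *a Hilbert space $E$ and a continuous map $X:[0,1]\to E$;*
- *bounded skew-adjoint operators $J_0,J_1$ and a bounded, injective, positive self-adjoint operator $\Gamma$ on $E$;*
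- *a continuous nondecreasing function $c:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.*

*With $J(t)=J_0+tJ_1$, they satisfy, for all $t\in\mathbb R$, $s,s'\in[0,1]$ and $w\in E$,*

$$\langle J(t)X(c(t)),X(s)\rangle\ge(c(t)-s)^2,\tag{3.6}$$

$$\|X(s)-X(s')\|_\Gamma\le K|s-s'|,\tag{3.7}$$

$$\|J_0w\|^p+\|J_1w\|^p\le K\|w\|_\Gamma^2\|w\|^{p-2}.\tag{3.8}$$

*If $p=2$, then $E=\mathbb R^3$. If $p>2$, then $c$ is locally constant outside a closed null set.*

*Proof.* For $p=2$, let $c$ be the projection onto $[0,1]$, $X(s)=(1,s,s^2)$, $\Gamma=I$, and

$$\langle J(t)w,w'\rangle=w_0w_2'-w_2w_0'-2t(w_0w_1'-w_1w_0').$$

The left side of (3.6) equals $(s-c(t))^2+2(c(t)-t)(s-c(t))$, and the second term is nonnegative. The other assertions are immediate.

Let $p>2$. Choose $\vartheta\in(2/p,1)$, and then $\gamma\in(0,1)$ with $\vartheta+1/\gamma<2$. Consider the Cantor set in $[0,1]$ formed by keeping the two end intervals of ratio $2^{-1/\gamma}<1/2$ at each stage. It is null, and its Cantor function $c$ satisfies $|c(t)-c(t')|\le K|t-t'|^\gamma$.

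Let $E=\bigoplus_{k\ge2}\mathbb R^{2^k+1}$, and let $\Gamma$ multiply the $k$-th block by $2^{-p\vartheta k}$. For $0\le j\le2^k$, put

$$\psi_{k,j}(s)=\max\{0,1-|2^ks-j|\},\qquad X(s)_{k,j}=\frac{\psi_{k,j}(s)}k.$$

For each $k$, the numbers $\psi_{k,j}(s)$ sum to $1$, and at most two are nonzero. The $k$-th block of $X$ thus has norm at most $1/k$, so $X$ is continuous. Since $p\vartheta>2$, (3.7) follows from

$$\|X(s)-X(s')\|_\Gamma^2\le4|s-s'|^2\sum_k2^{(2-p\vartheta)k}.$$

For $0\le j\le2^k-3$, choose $\theta_{k,j}\in[0,1]$ with $c(\theta_{k,j})=(j+\frac32)2^{-k}$. With a constant $\lambda>0$, define

$$\langle J(t)w,w'\rangle=\lambda\sum_k2^{-\vartheta k}\sum_{3\le l-j\le9}(\theta_{k,j}-t)(w_{k,j}w'_{k,l}-w_{k,l}w'_{k,j}).$$

The $k$-th blocks of $J_0$ and $J_1$ have norm at most $14\lambda2^{-\vartheta k}$. Hence (3.8) follows from Hölder's inequality in the form

$$\sum_k2^{-2\vartheta k}\|w_k\|^2\le\|w\|_\Gamma^{4/p}\|w\|^{2-4/p}.$$

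It remains to prove (3.6). If $\psi_{k,j}(c(t))>0$, then $c(\theta_{k,j})-c(t)>2^{-k-1}$, so $\theta_{k,j}-t\ge2^{-k/\gamma}/K$. Likewise, if $\psi_{k,l}(c(t))>0$ and $l\ge j+3$, then $t-\theta_{k,j}\ge2^{-k/\gamma}/K$. The left side of (3.6) is therefore at least

$$\frac\lambda K\sum_kk^{-2}2^{-(\vartheta+1/\gamma)k}\sum_{3\le|l-j|\le9}\psi_{k,j}(c(t))\psi_{k,l}(s)\ge0,$$

where $K$ does not depend on $\lambda$. If $s\ne c(t)$, take $k\ge2$ with $4\le2^k|c(t)-s|<8$. For this $k$, every nonzero product $\psi_{k,j}(c(t))\psi_{k,l}(s)$ has $3\le|l-j|\le9$, so the inner sum is $1$. Since $k^{-2}2^{-(\vartheta+1/\gamma)k}\ge4^{-k}/K$, inequality (3.6) holds for large $\lambda$. ∎

The next two proofs encode pairwise comparisons in a skew-symmetric form. This device is familiar from maximal lotteries in social choice [14].

**Theorem 3.5.** *Let $p\ge2$, and let $W_1,\dots,W_n\subset\Delta$ be pairwise disjoint compact convex polytopes with nonempty interiors. There exist a Hilbert space $H$, a compact convex set $C\subset H$, and continuous affine mappings $A_1,\dots,A_N$ satisfying (1.1) for some $\eta>0$, such that, for $F=0$:*

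(i) *every $S(a)$ is a singleton, and each $\operatorname{int}W_j$ is a chamber;*

(ii) *if $p=2$, then $H$ is finite-dimensional;*

(iii) *if $p>2$, then almost every weight is stable.*

*Proof.* We use the objects of Lemma 3.4. The proof has three steps.

**Step 1. Localization.** In the affine hull of $\Delta$, write $W_j=\{h\le0\text{ for all }h\in\mathcal H_j\}$, where $\mathcal H_j$ is a finite set of nonconstant affine functions. After multiplying these functions by a large constant, the compact sets $W_j^+=\{h\le1\text{ for all }h\in\mathcal H_j\}$ are pairwise disjoint. For $j\ne k$, strict separation gives affine functions $\ell_{jk}=-\ell_{kj}$ with $\ell_{jk}\ge1$ on $W_j^+$. Define

$$s_h(a)=c(h(a)),\qquad f_j=1-\max_{h\in\mathcal H_j}s_h,\qquad\chi_j=1-\sum_{k\ne j}f_k.$$

Then $f_j=1$ exactly on $W_j$, $f_j=0$ outside $W_j^+$, and $0\le\chi_j\le1$.

Let $H_0$ be the direct sum of $\mathbb R^n$ and one copy of $E$ for each pair $(j,h)$ with $h\in\mathcal H_j$. Let $\Gamma$ act on each copy of $E$ as before, and as the identity on $\mathbb R^n$. Put

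$$w(a)=\Big((f_j(a))_j,\ \big(\chi_j(a)X(s_h(a))\big)_{j,h}\Big)\in H_0.$$

On $W_j$ we have $\chi_j=1$, $s_h=0$ for $h\in\mathcal H_j$, and $\chi_k=0$ for $k\neq j$. So $w$ is constant on $W_j$, and the coordinate $f_j$ shows that it takes this value nowhere else.

Define a bounded skew-adjoint operator $L_a$, affine in $a$, by

$$\langle L_aw,w'\rangle=\sum_{j\ne k}\ell_{jk}(a)w_jw'_k+\sum_{j,h}\langle J(h(a))w_{j,h},w'_{j,h}\rangle.$$

**Step 2. There is $\sigma>0$ such that**

$$\langle L_aw(a),w(b)\rangle\ge\sigma\|w(a)-w(b)\|_\Gamma^2,\qquad\forall a,b\in\overline\Delta.\tag{3.9}$$

Unprimed quantities are evaluated at $a$ and primed ones at $b$. By (3.6) and the choice of $\ell_{jk}$, the left side is at least

$$M=\sum_{j\ne k}f_jf'_k+\sum_{j,h}\chi_j\chi'_j(s_h-s'_h)^2.$$

We claim that $(f_j-f'_j)^2\le M$. Since $M$ is symmetric in $a$ and $b$, we may assume $f_j>f'_j$. Then $a\in W_j^+$ and $\chi_j=1$. As $|f_j-f_j'|\le\max_{h\in\mathcal H_j}|s_h-s_h'|$, we obtain

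$$M\ge(1-\chi'_j)f_j+\chi'_j(f_j-f'_j)^2\ge(f_j-f'_j)^2.$$

It follows that $|\chi_j-\chi'_j|\le n\sqrt M$. By (3.7),

$$\|\chi_jX(s_h)-\chi'_jX(s'_h)\|_\Gamma\le K\min\{\chi_j,\chi'_j\}|s_h-s'_h|+K|\chi_j-\chi'_j|\le K\sqrt M.$$

Summing over the finitely many components proves (3.9).

**Step 3. The variational inequalities.** Let $H=H_0\oplus\mathbb R$ and

$$x(a)=\big(w(a),-\sigma\|w(a)\|_\Gamma^2\big),\qquad C=\overline{\operatorname{conv}}\,x(\overline\Delta),\qquad D_a(w,r)=(L_aw+2\sigma\Gamma w,\,1).$$

The set $C$ is compact by Mazur's theorem. Since $D_a$ is affine in $a$, it equals $\sum a_iA_i$, where $A_i$ is its value at the $i$-th vertex of $\overline\Delta$.

Let $x,y\in C$, and let $z$ be the $H_0$-component of $x-y$. Then

$$\langle A_ix-A_iy,x-y\rangle=2\sigma\|z\|_\Gamma^2.\tag{3.10}$$

Both $\Gamma z$ and the $\mathbb R^n$-component of $L_az$ have norm at most $K\|z\|_\Gamma$. Together with (3.8) and the boundedness of $C$, this gives $\|A_ix-A_iy\|^p\le K\|z\|_\Gamma^2$. Thus (1.1) holds.

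By skew-adjointness and (3.9),

$$\langle D_ax(a),x(b)-x(a)\rangle=\langle L_aw(a),w(b)\rangle-\sigma\|w(a)-w(b)\|_\Gamma^2\ge0.$$

Hence $x(a)\in S(a)$. By (3.2) and (3.10), two elements of $S(a)$ have the same $H_0$-component. Testing them against each other shows that their last coordinates also agree. So $S(a)=\{x(a)\}$, and Step 1 gives (i).

Assertion (ii) follows from $E=\mathbb R^3$. If $p>2$, the finitely many functions $s_h$ are locally constant outside a closed null set. The same is then true of $x(a)$, which proves (iii). ∎

For $F=0$, the weights for which a given point is a solution always form a convex set. For continuous single-valued solution maps, monotonicity imposes no further restriction on the level sets.

**Theorem 3.6.** *Let $\pi$ be a continuous map of $\overline\Delta$ onto a metric space $Y$, with convex fibres. There exist a compact convex set $C\subset\ell^2$, bounded skew-adjoint operators $A_1,\dots,A_N$, and a continuous injection $X:Y\to C$ such that $VI(C,D_a)=\{X(\pi(a))\}$ for every $a\in\overline\Delta$.*

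*Proof.* Enumerate as $\ell_k$ the linear functions with rational coefficients in $[-1,1]$ that change sign on $\overline\Delta$. On the compact space $Y$, let $f_k$ and $g_k$ be the distances to the compact sets $\pi(\{\ell_k\le0\})$ and $\pi(\{\ell_k\ge0\})$, respectively. Thus $f_k(\pi(a))>0$ implies $\ell_k(a)>0$, and $g_k(\pi(a))>0$ implies $\ell_k(a)<0$. Put

$$X=(2^{-k}f_k,2^{-k}g_k)_k,\qquad C=\overline{\operatorname{conv}}\,X(Y),\qquad D_a(u_k,v_k)_k=\big(\ell_k(a)(-v_k,u_k)\big)_k.$$

For $y=\pi(a)$, every term of

$$\langle D_aX(y),X(y')\rangle=\sum_k4^{-k}\ell_k(a)\big(f_k(y)g_k(y')-g_k(y)f_k(y')\big)$$

is nonnegative. If $y'\ne y$, some $\ell_k$ is positive on the fibre of $y$ and negative on that of $y'$, so the sum is positive. Since $D_a$ is skew-adjoint, it follows that $X$ is injective and $X(y)\in VI(C,D_a)$.

Any solution has the form $\int X\,d\mu$ for a probability measure $\mu$ on $Y$. Testing it with $X(y)$ gives $\int\langle D_aX(y),X(y')\rangle\,d\mu(y')\le0$. Hence $\mu$ is the point mass at $y$. ∎

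## 4. Application

### 4.1. Fixed point problems of strictly pseudo-contractive mappings

Recall that $T:C\to C$ is $\kappa$-strictly pseudo-contractive, with $0\le\kappa<1$, exactly when $I-T$ is $\frac{1-\kappa}2$-inverse strongly monotone. The next result needs no common fixed point.

**Theorem 4.1.** *Let $C$ be bounded, and let $T_1,\dots,T_N:C\to C$ be $\kappa$-strictly pseudo-contractive. For $a\in\Delta$, the displacements $x-T_ix$ do not depend on the choice of a fixed point $x$ of $\sum a_iT_i$. As functions of $a$, they belong to $W^{1,2}$ on every closed segment in $\Delta$ and are differentiable almost everywhere.*

*Proof.* Take $A_i=I-T_i$ and $F=0$. Testing (1.2) with $y=\sum a_iT_ix$ shows that $S(a)$ is the fixed point set of $\sum a_iT_i$. Apply Theorem 3.1. ∎

### 4.2. Constrained convex optimization problems

A combination with only countably many outcomes turns out to be a linear optimization problem.

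**Theorem 4.2.** *Let $A_1,\dots,A_N$ be inverse strongly monotone, let $F=0$, and assume (B). Suppose that a countable set $Y\subset C$ meets $VI(C,D_a)$ for almost every $a\in U$. Then there are vectors $\xi_i\in H$ and a closed convex set $C_0\subset C$ such that*

$$VI(C,D_a)=\operatorname*{argmin}_{x\in C_0}\sum_{i=1}^Na_i\langle\xi_i,x\rangle,\qquad\forall a\in U.$$

*If $Y$ is finite, the chambers are the open cells of a power diagram restricted to $U$.*

*Proof.* For $y\in Y$, the set $W(y)=\{a\in\Delta:y\in S(a)\}$ is convex, so its boundary is null. Thus almost every weight in $U$ lies in the interior of some $W(y)$.

Two interior points $a,b$ of $W(y)$ lie strictly inside a segment with endpoints $a',b'\in W(y)$. Theorem 1.1, applied to $D_{a'}$ and $D_{b'}$, gives

$$S(a)=S(a')\cap S(b')=S(b).$$

Hence $S$ is constant on $\operatorname{int}W(y)$, and Theorem 3.2 applies.

In the notation (3.4), $S(a)$ consists of the points of $C_0$ that minimize $\langle v_a,\cdot\rangle$ over $C$. Since $S(a)\ne\emptyset$, the minima over $C_0$ and $C$ coincide. This proves the formula. Finally, every chamber meets some $\operatorname{int}W(y)$, so there are at most $|Y|$ chambers. For finite $Y$, the convex function of Theorem 3.2 is thus a maximum of finitely many affine functions. ∎

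For instance, the theorem applies when $C$ is a polytope and some vertex is a solution for almost every weight.

## 5. Examples

**Example 5.1.** Let $N=3$. Identify an open parallelogram $U$, with closure in $\Delta$, affinely with $(-3,3)^2$. For $0<\varepsilon<\frac1{10}$, put

$$W_1=[-1+\varepsilon,3-\varepsilon]\times[1+\varepsilon,3-\varepsilon],\qquad W_5=[-1+\varepsilon,1-\varepsilon]^2.$$

Let $W_2,W_3,W_4$ be the successive images of $W_1$ under $(t_1,t_2)\mapsto(-t_2,t_1)$. These five rectangles are pairwise disjoint and cover all of $U$ except a set of area $O(\varepsilon)$.

Their interiors cannot all be facets of a convex function. We use the acyclicity argument of Edelsbrunner [15]. Suppose that they are, with distinct affine pieces $G_j$. Then $G_1-G_2$ is positive on $\operatorname{int}W_1$ and negative on $\operatorname{int}W_2$. The point $q=(-0.9,1.2)$ lies in $\operatorname{int}W_1$, and $\frac53q=(-1.5,2)$ lies in $\operatorname{int}W_2$. Hence $G_1(0)>G_2(0)$. Rotating the argument gives the contradiction

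$$G_1(0)>G_2(0)>G_3(0)>G_4(0)>G_1(0).$$

Now apply Theorem 3.5 to these rectangles.

- For $p=2$, the mappings are inverse strongly monotone and $C$ is compact and finite-dimensional. The unstable weights in $U$ have area $O(\varepsilon)$, yet the chambers are not the facets of a convex function.
- For each $p>2$, the set $C$ is compact, (1.1) holds and almost every weight is stable. Again the chambers are not the facets of a convex function.

**Example 5.2.** Every $W^{1,2}$ curve occurs in Theorem 3.1(iii). Let $E$ be a Hilbert space and $g\in W^{1,2}([0,1];E)$. Let $m$ be the uncentred maximal function of $\|g'\|$. It belongs to $L^2$ by the Hardy–Littlewood theorem. In $H=E\oplus\mathbb R^2$, put

$$x(t)=\Big(g(t),\ \int_0^tm(\tau)^2d\tau,\ \int_0^t\tau\,m(\tau)^2d\tau-\tfrac12\|g(t)\|^2\Big),\qquad C=\overline{\operatorname{conv}}\,x([0,1]).$$

The mappings $A(y,q,r)=(y,-1,1)$ and $B(y,q,r)=(y,0,1)$ are $1$-inverse strongly monotone. Between distinct points $s$ and $t$, we have $m\ge\|g(s)-g(t)\|/|s-t|$. Therefore

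$$\big\langle(tA+(1-t)B)x(t),x(s)-x(t)\big\rangle=\int_t^s(\tau-t)m(\tau)^2d\tau-\tfrac12\|g(s)-g(t)\|^2\ge0.$$

Thus $x(t)\in VI(C,tA+(1-t)B)$ and $Ax(t)=(g(t),-1,1)$.

**Conclusion**

1. For inverse strongly monotone mappings on a bounded set, $W^{1,2}$ is the exact regularity of the values $A_ix$ along segments of positive weights.
2. In this setting, chambers that fill almost all of $U$ are those of a linear optimization problem. Example 5.1 shows that neither full measure nor the exponent $2$ can be relaxed.
3. We have not decided whether (B) can be weakened to mere solvability in Theorem 3.2, or whether the counterexamples for $p>2$ can be made finite-dimensional.
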